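# A Short Convergence Proof for Two Single-Parameter Scaling BFGS Algorithms for Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of global convergence for the two algorithms of Guo and Wan for a symmetric nonlinear system $F(x)=0$. We assume that $F$ is continuously differentiable and that its Jacobian is symmetric and nonsingular on a bounded level set. For each algorithm we also keep one inequality used in the original analysis: an upper bound on the secant vector for the first, and a lower bound on the approximate gradient for the second. These can be replaced, respectively, by Lipschitz continuity of the Jacobian near the level set and by injectivity of $F$ on it. Under these conditions the whole sequence of residuals tends to zero. The proof passes to a limit instead of estimating step lengths. Two counterexamples show that the inequalities do not follow from the four numbered assumptions of the original paper, and that both convergence theorems are false under those assumptions alone.

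**Keywords:** symmetric nonlinear equations; BFGS method; derivative-free method; global convergence; counterexample

**MSC:** 65H10; 90C53

## 1. Introduction

We consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuously differentiable and has a symmetric Jacobian $J$. Stationarity conditions of smooth optimization problems are the standard examples.

Li and Fukushima [2] observed that symmetry allows the gradient of $\frac12\|F\|^2$ to be approximated by one difference quotient of $F$. Zhou [3] based a modified BFGS method on this approximation. Zhou and Shen [4] and Liu and Feng [5] developed matrix-free methods for large systems. Guo and Wan [1] combined these ideas with the scaling of Lv et al. [6], and obtained a full-matrix algorithm (MSBFGS) and a memoryless one (MSBFGS2).

The main results of [1], Theorems 1 and 2, assert that $\liminf\|F(x_k)\|=0$ for the two algorithms. The first rests on the counting argument of Byrd and Nocedal [7], with the rest of the proof left to [3]. The second is derived from five lemmas, which estimate the curvature, the search direction and the step length.

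Our purpose is to prove both results with less work. If convergence fails, the step lengths tend to zero, and it then suffices to find one subsequence of bounded directions with uniform descent. For MSBFGS2, the direction is invariant under scaling of the secant pair, so it *converges* along a subsequence and need not be estimated. For MSBFGS, the subsequence exists because a bounded positive sequence cannot keep doubling.

Several ingredients are known. Taking a limit in a rejected trial step is classical; see Bertsekas [8] (Proposition 1.2.1) and, for nonlinear equations, Birgin and Martínez [9] (Lemma 3.2). The descent inequality for MSBFGS2 comes from [1,6]. Our potential function is an exponential form of the one in [7], which Ding et al. [10] also use without counting, for convex minimization.

The hypotheses need a comment. Besides its Assumptions 1–4, the analysis in [1] uses the inequalities numbered (38), (39) and (44) there, and treats them as consequences of those assumptions. They are not consequences, and **under Assumptions 1–4 alone both theorems of [1] are false**. We prove each theorem under weaker basic assumptions, together with the one inequality it needs. Our results thus cover every case in which the statements used in [1] hold, and they give a limit in place of a limit inferior.

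Section 2 recalls the algorithms, Section 3 proves their convergence, Section 4 gives the counterexamples, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $f=\frac12\|F\|^2$, $F_k=F(x_k)$ and $J_k=J(x_k)$.

## 2. Statement of Algorithms

For $\alpha\ge0$, define

$$g(x,\alpha)=\int_0^1J\big(x+\tau\alpha F(x)\big)F(x)\,d\tau. \tag{2}$$

This function is continuous. For $\alpha>0$, it equals the quotient $[F(x+\alpha F(x))-F(x)]/\alpha$ of [2]. Wherever $J(x)$ is symmetric, $g(x,0)=J(x)F(x)=\nabla f(x)$.

Both algorithms take a starting point $x_0$, a constant $\rho\in(0,1)$, and numbers $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. They use

$$g_k=g(x_k,\alpha_{k-1}),\qquad s_k=\alpha_kd_k,\qquad x_{k+1}=x_k+s_k.$$

We set the stopping tolerance to zero and consider infinite runs, so $F_k\ne0$ for all $k$. If $F_k\to0$ on such runs, then any positive tolerance is reached in finitely many iterations.

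**Algorithm 1 (MSBFGS [1]).** Choose $\sigma_1,\sigma_2,\rho_1\in(0,1)$, $r,t,\alpha_{-1}>0$, and a symmetric positive definite matrix $B_0$.

*Step 1.* Set $d_k=-B_k^{-1}g_k$.

*Step 2.* If $\|F(x_k+d_k)\|\le\rho_1\|F_k\|$, set $\alpha_k=1$. Otherwise, let $\alpha_k$ be the largest $\alpha\in\{\rho,\rho^2,\dots\}$ with

$$\|F(x_k+\alpha d_k)\|^2\le(1+\eta_k)\|F_k\|^2-\sigma_1\alpha^2\|F_k\|^2-\sigma_2\alpha^2\|d_k\|^2. \tag{3}$$

*Step 3.* With $\bar\delta_k=g(x_{k+1},\alpha_{k-1})-g_k$, set

$$\delta_k=\bar\delta_k+\max\Big\{0,-\frac{\bar\delta_k^Ts_k}{\|s_k\|^2}\Big\}s_k+t\|F_k\|^rs_k, \tag{4}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\delta_k\delta_k^T}{\|\delta_k\|^2}. \tag{5}$$

In (5), the scaling parameter of [1] has been substituted. If $s_k=0$, a case not treated in [1], we set $\delta_k=0$ and $B_{k+1}=B_k$.

**Algorithm 2 (MSBFGS2 [1]).** Choose $\sigma\in(0,1)$. For $\delta^Ts>0$, write

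$$D(g,s,\delta)=-g+\frac{\delta^Tg-2\theta\|\delta\|^2}{\delta^Ts}\,s+\theta\delta,\qquad \theta=\frac{s^Tg}{\delta^Ts}. \tag{6}$$

*Step 1.* Set $d_0=-F_0$. For $k\ge1$, set $d_k=D(g_k,s_{k-1},\delta_{k-1})$ if $\delta_{k-1}^Ts_{k-1}>0$, and $d_k=-g_k$ otherwise.

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)\le(1+\eta_k)f(x_k)-\sigma\alpha^2\|d_k\|^2. \tag{7}$$

*Step 3.* Set $\xi_k=F_{k+1}-F_k$ and $\delta_k=F(x_k+\xi_k)-F_k$.

**Remark 1.** Conditions (3) and (7) hold strictly at $\alpha=0$. By continuity, both line searches terminate.

**Remark 2.** In Algorithm 1, (4) gives

$$\delta_k^Ts_k\ge t\|F_k\|^r\|s_k\|^2,\qquad \|\delta_k\|\le\|\bar\delta_k\|+t\|F_k\|^r\|s_k\|. \tag{8}$$

Let $B_k$ be positive definite and $s_k\ne0$. Put $q=s_k^TB_ks_k$ and $v=\delta_k/\|\delta_k\|$. Multiplying out verifies the product form (cf. [11])

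$$B_{k+1}=AB_kA^T,\qquad A=I+\big(v/\sqrt q-B_ks_k/q\big)s_k^T.$$

Since $\det A=v^Ts_k/\sqrt q>0$, the matrix $B_{k+1}$ is positive definite, and

$$\det B_{k+1}=\frac{(v^Ts_k)^2}{q}\det B_k,\qquad \operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|B_ks_k\|^2}{q}+1. \tag{9}$$

**Remark 3.** The map $D$ is continuous where $\delta^Ts>0$, and $D(g,\lambda s,\lambda\delta)=D(g,s,\delta)$ for $\lambda>0$. Moreover,

$$g^TD(g,s,\delta)=-\|g\|^2+2\theta\,\delta^Tg-2\theta^2\|\delta\|^2=-\tfrac12\|g\|^2-\tfrac12\|g-2\theta\delta\|^2.$$

Hence both branches of Algorithm 2 satisfy

$$g_k^Td_k\le-\tfrac12\|g_k\|^2\qquad(k\ge1). \tag{10}$$

## 3. Convergence of Algorithms

Define the level set $\Omega=\{x: f(x)\le e^\eta f(x_0)\}$. We make two basic assumptions.

**Assumption A.** *The set $\Omega$ is bounded, and therefore compact.*

**Assumption B.** *For every $x\in\Omega$, the matrix $J(x)$ is symmetric and nonsingular.*

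Both follow from Assumptions 1–4 of [1]. Those require that (1) be solvable, that $\Omega$ be bounded, and that $J$ be symmetric, bounded and uniformly nonsingular on an open convex set $V\supseteq\Omega$.

We use the following rule for a continuously differentiable map $G$. If $x_k\to x$, $p_k\to p$ and $0<h_k\to0$, then

$$\frac{G(x_k+h_kp_k)-G(x_k)}{h_k}=\int_0^1G'(x_k+\tau h_kp_k)p_k\,d\tau\longrightarrow G'(x)p. \tag{11}$$

**Lemma 1.** *For both algorithms, $x_k\in\Omega$ for all $k$, and $\liminf\|F_k\|=0$ implies $F_k\to0$. For Algorithm 2, $s_k\to0$. For Algorithm 1, either $F_k\to0$ or $\alpha_k\to0$.*

**Proof.** Every step satisfies $f(x_{k+1})\le(1+\eta_k)f(x_k)$. Hence $f(x_l)\le e^\eta f(x_k)$ for $l\ge k$, which proves the first sentence.

The nonnegative numbers $\Delta_k=(1+\eta_k)f(x_k)-f(x_{k+1})$ have partial sums at most $(1+\eta e^\eta)f(x_0)$, so $\Delta_k\to0$. For Algorithm 2, (7) gives $\sigma\|s_k\|^2\le\Delta_k$.

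For Algorithm 1, suppose that $F_k\not\to0$, so that $\inf\|F_k\|>0$. After $j$ unit steps, $f(x_k)\le\rho_1^{2j}e^\eta f(x_0)$. There are therefore only finitely many unit steps, and after the last one (3) gives $\sigma_1\alpha_k^2f(x_k)\le\Delta_k$. Thus $\alpha_k\to0$. □

**Lemma 2.** *Suppose that Assumptions A and B hold and that $\alpha_k\to0$ in either algorithm. Then there is no subsequence along which $d_k$ is bounded and $g_k^Td_k$ stays below a negative constant.*

**Proof.** Suppose there is one. Refine it so that $x_k\to x\in\Omega$ and $d_k\to d$. Then $g_k\to g(x,0)=\nabla f(x)$, so $\nabla f(x)^Td<0$.

For large $k$, the trial step $h_k=\alpha_k/\rho$ violates (3) or (7). In either case,

$$\frac{f(x_k+h_kd_k)-f(x_k)}{h_k}>-h_k\big(\|F_k\|^2+\|d_k\|^2\big).$$

Letting $k\to\infty$ and using (11) gives $\nabla f(x)^Td\ge0$, a contradiction. □

We now prove the two convergence theorems, numbered as in [1].

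**Theorem 1.** *Suppose that Assumptions A and B hold, and let $\{x_k\}$ be generated by Algorithm 1. Then $\lim\|F_k\|=0$ under either of the following conditions:*

*(a) $\|\delta_k\|\le C\|s_k\|$ for some $C$ and all large $k$, as in inequality (44) of [1];*

*(b) $J$ is Lipschitz continuous on a neighborhood of $\Omega$.*

**Proof.** Suppose that $F_k\not\to0$. By Lemma 1, $\inf\|F_k\|>0$ and $\alpha_k\to0$. Since $g$ is uniformly continuous on $\Omega\times[0,1]$, we have $g_k-J_kF_k\to0$. Since $J^{-1}$ is bounded on $\Omega$, there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all large $k$. We consider only large $k$; in particular, $s_k\neq0$.

Under (b), the integrand in (2) is Lipschitz in $x\in\Omega$, uniformly for small $\alpha$. Hence $\bar\delta_k=O(\|s_k\|)$, and (a) follows from (8). So we may assume (a). By (8), there is then $\kappa>0$ with $(\delta_k^Ts_k)^2\ge\kappa\|\delta_k\|^2\|s_k\|^2$.

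Put

$$a_k=\frac{\|g_k\|^2}{-g_k^Td_k},\qquad b_k=\frac{\|d_k\|^2}{-g_k^Td_k},\qquad \Phi_k=e^{-\operatorname{tr}B_k}\det B_k.$$

The denominators equal $d_k^TB_kd_k>0$, and $a_kb_k\ge1$ by the Cauchy–Schwarz inequality. Also $0<\Phi_k\le1$, because $\Phi_k$ is the product of $\lambda e^{-\lambda}$ over the eigenvalues $\lambda$ of $B_k$. As $B_ks_k=-\alpha_kg_k$, formula (9) gives

$$\Phi_{k+1}\ge\kappa\,b_ke^{a_k-1}\,\Phi_k.$$

A bounded positive sequence cannot double at every step from some point on. Therefore $b_ke^{a_k}\le L:=2e/\kappa$ for infinitely many $k$. For these $k$, we have $b_k\le L$ and $a_k\le a_k^2b_k\le2b_ke^{a_k}\le2L$. Consequently,

$$\|d_k\|\le L\|g_k\|,\qquad g_k^Td_k\le-\frac{\varepsilon^2}{2L}.$$

Since $\{g_k\}$ is bounded, this contradicts Lemma 2. □

**Theorem 2.** *Suppose that Assumptions A and B hold, and let $\{x_k\}$ be generated by Algorithm 2. Then $\liminf\|g_k\|=0$. Moreover, $\lim\|F_k\|=0$ under either of the following conditions:*

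*(a) $\|g_k\|\ge m\|F_k\|$ for some $m>0$ and all large $k$, as in inequality (39) of [1];*

*(b) $F$ is one-to-one on $\Omega$.*

**Proof.** Suppose that $\|g_k\|\ge\varepsilon>0$ for all large $k$. By (10), $g_k^Td_k\le-\varepsilon^2/2$ and $\|d_k\|\ge\varepsilon/2$. Since $s_k\to0$, it follows that $\alpha_k\to0$ and $0<h_k:=\|s_k\|\to0$.

Choose a subsequence along which $x_k\to x\in\Omega$ and $s_k/h_k\to u$, where $\|u\|=1$. Two applications of (11) give

$$\xi_k/h_k\to J(x)u,\qquad \delta_k/h_k\to J(x)^2u.$$

By Assumption B, $u^TJ(x)^2u=\|J(x)u\|^2>0$. Along the subsequence, we therefore have $\delta_k^Ts_k>0$ eventually, and Remark 3 yields

$$d_{k+1}=D\big(g_{k+1},\,s_k/h_k,\,\delta_k/h_k\big)\longrightarrow D\big(g(x,0),\,u,\,J(x)^2u\big).$$

These directions are bounded, which contradicts Lemma 2. Hence $\liminf\|g_k\|=0$.

Under (a), Lemma 1 now gives $F_k\to0$.

Under (b), take a subsequence with $g_k\to0$, $x_k\to x\in\Omega$ and $\alpha_{k-1}\to\alpha\in[0,1]$. Then $g(x,\alpha)=0$. If $\alpha=0$, this says $J(x)F(x)=0$. If $\alpha>0$, it says $F(x+\alpha F(x))=F(x)$, so $x+\alpha F(x)$ lies in $\Omega$ and must equal $x$. In both cases $F(x)=0$, and Lemma 1 applies. □

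**Remark 4.** Condition (b) of Theorem 2 follows from inequality (38) of [1], which states that $\|F(x)-F(y)\|\ge m\|x-y\|$ on $V$. Under Assumptions A and B, it is equivalent to uniqueness of the solution of (1). Indeed, $\Omega$ is the compact preimage of a closed ball centered at $0$, and $F$ is locally invertible at each point of $\Omega$. The number of preimages is therefore locally constant, hence constant, on that ball.

**Remark 5.** The curvature bounds, direction bounds and step-length bound in Lemmas 3–5 of [1] have been replaced by the single limit in the proof of Theorem 2. The sorting and counting in Lemma 1 of [1] have been replaced by the doubling argument in the proof of Theorem 1.

## 4. Counterexamples

This section is not needed for the proofs above. It shows that the conditions (a) or (b) cannot be omitted from either theorem, even when Assumptions 1–4 of [1] hold.

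**Example 1 (Algorithm 2).** Let $c:\mathbb{R}\to\mathbb{R}$ be smooth, with $c(v)=\cos v$ on $[-\pi,3\pi]$ and $c\le0$ elsewhere. Define

$$F(u,v)=24\,\nabla\big(e^uc(v)-u\big).$$

Outside the strip $-\pi<v<3\pi$, we have $\|F\|\ge24$. Inside it, with $z=u+iv$, we have $F=24\,\overline{(e^z-1)}$, and $J$ is $24e^u$ times a symmetric orthogonal matrix. Also $F(0)=0$.

Let $p$ be the point $z=\operatorname{Log}(1-\pi i/12)$, and let $x_0=p+(0,2\pi)$. Both points lie in the strip, and $F(p)=F(x_0)=(0,2\pi)$. Take $\sigma=1/8$, $\eta_k=2^{-k-1}$ and $\eta=1$.

On $\Omega$, we have $\|F\|\le2\pi\sqrt e<12$. Thus $\Omega$ lies in the strip and $|e^z-1|<1/2$ on it. Hence $\Omega\subset V=(-1,1)\times(-\pi,3\pi)$, and Assumptions 1–4 of [1] hold.

The first trial point is $x_0-F_0=p$. It is accepted, because $\eta_0f(x_0)=\pi^2>\sigma\|d_0\|^2$. So $\alpha_0=1$, $x_1=p$, and

$$g_1=F(p+F(p))-F(p)=F(x_0)-F(p)=0.$$

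It follows that $d_1=0$, $\alpha_1=1$ and $x_2=p$, and this repeats forever. Therefore $\|F_k\|=2\pi$ for all $k$.

**Example 2 (Algorithm 1).** We prescribe a run in $\mathbb{R}^2$, and then perturb a quadratic by small bumps to realize it. A construction of this type is used for the DFP method in [12].

Fix any $\sigma_1,\sigma_2,\rho_1\in(0,1)$ and $r,t>0$, and let $\rho=1/8$. For a large integer $N$, put $q_k=2^{-N-k}$, $c_k=4q_k/3$, $\eta_k=q_k^4$ and $\alpha_{-1}=8q_0^3$. With $e_1,e_2$ the coordinate vectors, prescribe

$$x_k=(1,-q_k^2),\qquad \alpha_k=q_k^3,\qquad d_k=e_2/c_k,\qquad g_k=\big(\sqrt{1-c_k^2},\,-c_k\big).$$

Then $s_k=\alpha_kd_k=\frac34q_k^2e_2=x_{k+1}-x_k$. Prescribe also

$$\delta_k=-\frac{t\|x_k\|^r\|s_k\|}{c_{k+1}}\,g_{k+1},\qquad \bar\delta_k=\delta_k-t\|x_k\|^rs_k.$$

We have $\bar\delta_k^Ts_k=0$ and $\bar\delta_k=O(q_k)$. Here and below, implied constants are independent of $k$ and $N$.

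*Construction of $F$.* To the points $y_k=(1+\alpha_{k-1})x_k$ and $y_k'=(1+\alpha_{k-1})x_{k+1}$, attach the vectors

$$w_k=\alpha_{k-1}(g_k-x_k),\qquad w_k'=\alpha_{k-1}(g_k+\bar\delta_k-x_{k+1}).$$

Both vectors are $O(q_k^4)$.

Consider the closed discs of radius $q_k^3$ about $y_k$ and $y_k'$. Their points have first coordinate in $[1+7q_k^3,\,1+9q_k^3]$, and these intervals are disjoint for different $k$. Also $\|y_k-y_k'\|\ge\frac34q_k^2>2q_k^3$. So all the discs are disjoint, and they miss the line $\Lambda=\{(1,v):v\in\mathbb{R}\}$.

Take a smooth function $\chi$ supported in the unit disc with $\chi(0)=1$, and set

$$\psi(x)=\sum_{k\ge0}\Big[w_k^T(x-y_k)\,\chi\Big(\frac{x-y_k}{q_k^3}\Big)+(w_k')^T(x-y_k')\,\chi\Big(\frac{x-y_k'}{q_k^3}\Big)\Big].$$

The $k$th term has $C^2$ norm $O(q_k)$. Thus $\psi$ is a compactly supported $C^2$ function, and $\|\nabla^2\psi\|\le1/2$ for large $N$.

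Define $F(x)=x+\nabla\psi(x)$. Then $F(0)=0$, all level sets of $f$ are bounded, and $J$ is symmetric with eigenvalues in $[1/2,3/2]$. Assumptions 1–4 of [1] therefore hold with $V=\mathbb{R}^2$.

On $\Lambda$ we have $F(x)=x$, while $F(y_k)=y_k+w_k$ and $F(y_k')=y_k'+w_k'$. Hence

$$g(x_k,\alpha_{k-1})=g_k,\qquad g(x_{k+1},\alpha_{k-1})=g_k+\bar\delta_k,$$

and (4) returns the prescribed $\delta_k$.

*Verification of the run.* Let $B_0=e_1e_1^T+g_0g_0^T$, which is positive definite and satisfies $B_0e_2=-c_0g_0$. Suppose that iteration $k$ starts with the prescribed $x_k$ and $\alpha_{k-1}$, and that $B_ke_2=-c_kg_k$. Then Step 1 returns $d_k=e_2/c_k$, and all trial points lie on $\Lambda$.

For $\alpha\ge8\alpha_k$, including $\alpha=1$, the value of $\|F\|^2$ increases by at least $24q_k^4>\eta_k\|F_k\|^2$. These trials are rejected. For $\alpha=\alpha_k$, it decreases by $\frac{15}{16}q_k^4>\sigma_2\|s_k\|^2$, and $\sigma_1\alpha_k^2<\eta_k$. So (3) holds, and Step 2 returns $\alpha_k$.

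Finally, the first two terms of (5) together annihilate $e_2$, and the third term is $g_{k+1}g_{k+1}^T$. Hence $B_{k+1}e_2=-c_{k+1}g_{k+1}$, which completes the induction.

Algorithm 1 therefore generates the prescribed sequence, and $\|F_k\|>1$ for all $k$.

## 5. Conclusions and Future Research

When the Jacobian is symmetric and nonsingular on a bounded level set, the convergence of both algorithms of Guo and Wan reduces to one limiting argument for the line search. The residuals of MSBFGS tend to zero if the secant bound used in [1] holds, or if $J$ is Lipschitz continuous near the level set. Those of MSBFGS2 tend to zero if the gradient bound used in [1] holds, or if the solution is unique. Without such conditions, both algorithms can fail.

The proof gives no rate of convergence. It would be of interest to find one, and to determine how far the Lipschitz condition for MSBFGS can be weakened.
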